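# The Exchange Rate between Sample Size and Noise in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning procedures replace a dataset by a synthetic one of a different size, hoping to obtain fewer but cleaner samples, or more but noisier ones. We determine when this is possible in linear regression whose dimension $p$ is proportional to the sample size. We require contiguity: every guarantee that holds with probability tending to one on genuine data must also hold on the synthetic data, for the same unknown parameter. For all rotationally invariant designs, we show that conversion is governed by majorization between two spectra. For Gaussian features the criterion has a closed form. Starting from $n$ samples with noise variance $\sigma^2$, the threshold noise variance for producing $m$ samples is $\sigma^2(\sqrt m+\sqrt p)^2/(\sqrt n+\sqrt p)^2$ when $m<n$, and $\frac mn\sigma^2+(\frac mn-1)R$ when $m>n$, where $R$ is the optimal ridge risk. Above the threshold a polynomial-time conversion exists. Below it, the Le Cam deficiency tends to one. We also find the threshold for vanishing deficiency when $m<n$, and when the parameter is unrestricted. In the latter case, for $m>n>p$, it is strictly larger, so there are three phases.

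## 1 Introduction

Summarizing, mixing and augmenting samples are common steps in machine learning, and each trades the number of samples against their quality. In overparametrized linear regression, Stein Ioushua, Hasidim, Shayevitz and Feder [1] replace every batch of $b$ samples by one representative sample, and apply the minimum-norm estimator to the representatives. They show that better alignment with the parameter can outweigh the loss in sample size. They also point out that the representatives no longer follow a linear model, which is why they need an analysis tailored to one estimator. If the representatives did follow a linear model with less noise, every algorithm and every guarantee for regression would apply to them. In fixed dimension, classical asymptotics prices this trade by the Fisher information $n/\sigma^2$: $b$ samples are worth one sample with $b$ times smaller noise variance. What is the rate of exchange when the dimension is comparable to the sample size, so that the parameter cannot be learned? We find this rate in both directions, optimized over all ways of processing the data.

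### 1.1 Our Contribution

A *converter* receives data from a source regression model, whose parameter is known only to satisfy $\|\beta\|\le r$. It must output data that pass for a draw from a target model with the same $\beta$.

Our main theorem treats any two rotationally invariant designs. To each design we attach a function $V(t)$, the Bayes error per unit of dimension on the best subspace of relative dimension $t$. Conversion is possible if the source function lies strictly below the target function. If it lies above at even one point, every converter can be exposed with probability tending to one.

For Gaussian features only the endpoints $t=0$ and $t=1$ matter. The top eigenvalue of the design limits conversion to fewer samples, and the ridge risk limits conversion to more samples. The second direction is the harder one, and perhaps the more surprising. For example, $n<p$ samples can be turned into $m>p$ samples at no cost in ridge risk, although the source does not measure most of the new directions. We give an explicit *ridge-and-mix* converter that does this.

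The main technical step is to combine well-measured and poorly measured directions through the Schur–Horn theorem. This creates interference that depends on $\beta$. Random rotations then hide the interference from all but finitely many statistics. Controlling the means of these statistics gives contiguity, and controlling their covariance as well gives closeness in total variation.

### 1.2 Ramifications

**Comparison of experiments.** Ordering models by the existence of converters goes back to Blackwell [2] and Le Cam [3]. For fixed designs and unrestricted $\beta$, Hansen and Torgersen [4] showed that exact conversion is equivalent to the Loewner order of the information matrices. This is the closest earlier result. Their construction is a building block here, and it suffices for producing fewer samples. For random high-dimensional designs, our theorem replaces the Loewner order by the weaker order of majorization. In contrast to the equivalences of nonparametric statistics [5], no two models with different limiting spectra are equivalent. The criterion resembles Nielsen's theorem on entanglement conversion [6].

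**Sample amplification.** Axelrod et al. [7, 8] ask how many samples can be added when the distribution must stay the same. In the Gaussian location model the answer is of order $n/\sqrt p$. We show that in regression with bounded $\beta$ the sample size can grow by any constant factor, and we find the price in noise. Ridge-and-mix is related to their method of adding samples from a fitted model and shuffling. It is also related to the equivalence between subsampling and ridge regularization [9, 10], which concerns particular estimators rather than the law of a dataset.

**Reductions between estimation problems.** Efficient converters transfer algorithms in one direction and computational hardness in the other [11, 12]. Random rotations of the samples were used for this purpose in [11]. The trade-off between clean and noisy samples has been studied for specific tasks, such as sparse recovery [13]. Our converters leave $\beta$ unchanged, so they apply to every task and every structural assumption at once, with sharp constants.

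## 2 Organization

Section 3 collects notation and known results, and Section 4 defines the problem. Section 5 describes the ridge-and-mix converter. The main results are stated in Section 6 and proved in Section 7. Section 8 treats vanishing total variation. Section 9 evaluates the thresholds in examples, and Section 10 discusses limitations. Auxiliary proofs appear in the appendix.

## 3 Preliminaries

### 3.1 Notation

We write $\lambda_i(A)$ for the $i$-th largest eigenvalue of $A$, and $\circ$ for the entrywise product. Primes refer to the target model, and dots denote derivatives. Limits are taken as $p\to\infty$. For sequences of probability measures, $P\triangleleft Q$ means that $P$ is *contiguous* to $Q$: $Q(E_p)\to0$ implies $P(E_p)\to0$. Contiguity is transitive, and it is preserved when the same Markov kernel is applied to both sides. Running times assume real arithmetic and access to Gaussian random variables.

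### 3.2 Majorization and Wishart Spectra

The first result combines the Schur–Horn theorem with the standard reduction of weak majorization to majorization.

**Theorem 1** ([14, Sections 5.A and 9.B]). *Let $x_1\le\dots\le x_K$ and $y_1\le\dots\le y_K$ satisfy $\sum_{j\le k}x_j<\sum_{j\le k}y_j$ for all $k\le K$. Then there is an orthogonal matrix $O$ with $\sum_kO_{jk}^2x_k<y_j$ for all $j$.*

**Theorem 2** (Marchenko–Pastur and Bai–Yin, see [15]). *Let $X\in\mathbb R^{n\times p}$ have i.i.d. $\mathcal N(0,1)$ entries, let $n/p\to\alpha\in(0,\infty)$, and put $A=X^TX/(p\sigma^2)$. The empirical spectral law of $A$ converges in probability to the law $\nu$ with mass $(1-\alpha)_+$ at zero and density*
$$\frac{\sigma^2}{2\pi x}\sqrt{(\Lambda-x)(x-\Lambda_-)}\ \text{ on }[\Lambda_-,\Lambda],\qquad \Lambda=\frac{(1+\sqrt\alpha)^2}{\sigma^2},\quad\Lambda_-=\frac{(1-\sqrt\alpha)^2}{\sigma^2}.$$
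*Moreover, $\lambda_1(A)\to\Lambda$ and $\lambda_{\min(n,p)}(A)\to\Lambda_-$ in probability. For $0<r<\infty$, the integral $R=\int(x+r^{-2})^{-1}d\nu$ is the positive root of*
$$\frac R{r^2}+\frac{\alpha R}{\sigma^2+R}=1.\tag{1}$$

The number $R$ is the limiting risk of optimally tuned ridge regression at signal strength $r$ [16]. It increases with $r$. For $r=\infty$ we define it as the limit, which is $\sigma^2/(\alpha-1)$ if $\alpha>1$ and $\infty$ otherwise.

## 4 Problem Setup

A regression experiment is the family of laws $P_\beta$ of $(X,Y)$, where
$$Y=X\beta+\sigma W,\qquad W\sim\mathcal N(0,I_n)\text{ independent of }X,\qquad\|\beta\|\le r.$$
The noise level $\sigma>0$ and the radius $r\in(0,\infty]$ are known. The norm $\|\beta\|$ is not.

Let $A=X^TX/(p\sigma^2)$. We call the experiment *invariant with spectrum $\nu$* if:

- $XO$ has the same law as $X$ for every orthogonal $O$;
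- the empirical spectral law of $A$ converges weakly in probability to a compactly supported law $\nu$;
- $\lambda_1(A)\to\Lambda\triangleq\max\operatorname{supp}\nu$ in probability.

The main example is $\mathcal G(n,\sigma)$, in which $X$ has i.i.d. standard Gaussian entries and $n/p\to\alpha$. This is the model of [1], whose overparametrization ratio is $1/\alpha$. Gaussian features with a known covariance reduce to it by whitening, with $r^2$ then bounding the signal variance.

Let $(P_\beta)$ be a source and $(P'_\beta)$ a target. A *converter* is a Markov kernel $\mathsf T$ from source data to target data that does not depend on $\beta$. The *deficiency* is
$$\delta_p=\inf_{\mathsf T}\ \sup_{\|\beta\|\le r}\ \mathrm{TV}(\mathsf TP_\beta,P'_\beta)\in[0,1].$$
The source *simulates* the target if there is a sequence of converters such that
$$\mathsf TP_{\beta_p}\triangleleft P'_{\beta_p}\quad\text{for every sequence with }\|\beta_p\|\le r.$$
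The events in this definition may depend on $\beta_p$. Hence any procedure that succeeds on the target with probability tending to one also does so on the converted data. Clearly $\delta_p\to0$ implies simulation, and simulation implies $\limsup\delta_p<1$.

### 4.1 Conversion by Adding Noise

For a possibly random vector $\mathbf a\in[0,\infty)^p$, the *diagonal experiment* $\mathcal D(\mathbf a)$ reveals $\mathbf a$, an independent Haar orthonormal basis $U=(u_1,\dots,u_p)$, and
$$Z_i=\sqrt{\mathbf a_i}\,\langle u_i,\beta\rangle+G_i/\sqrt p,\qquad G_i\overset{\text{iid}}\sim\mathcal N(0,1).$$
We call $\mathbf a_i$ the precision of coordinate $i$. The next lemma is the construction of [4] in our setting.

**Lemma 1.** *(a) An invariant experiment and $\mathcal D(\lambda_1(A),\dots,\lambda_p(A))$ can be converted into each other exactly.*

*(b) If $\mathbf a$ and $\mathbf a'$ are independent, then $\mathcal D(\mathbf a)$ can be converted into $\mathcal D(\mathbf a')$ with total variation error at most $\Pr(\mathbf a'_i>\mathbf a_i\text{ for some }i)$, for every $\beta\in\mathbb R^p$.*

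*Proof.* See Appendix A.1. ∎

This method cannot increase the rank of the design, so it never adds samples in the overparametrized regime.

## 5 Ridge-and-Mix Conversion

We now describe a converter from $\mathcal G(n,\sigma)$ to $\mathcal G(m,\tau)$, for $m>n$ and $r<\infty$. For $\kappa\in[0,r^2]$, define $R_p(\kappa)\ge0$ and $\tau_p(\kappa)$ by
$$R_p+\kappa\,\frac np\,\frac{R_p}{\sigma^2+R_p}=\kappa,\qquad\tau_p^2(\kappa)=\frac mn\sigma^2+\Big(\frac mn-1\Big)R_p(\kappa).\tag{2}$$
Both are nondecreasing in $\kappa$. Assume $\tau\ge\tau_p(r^2)$.

1. Let $\kappa$ be the point of $n^{-1/2}\mathbb Z\cap[0,r^2]$ nearest to $\|Y\|^2/n-\sigma^2$, and put $\hat\tau=\tau_p(\kappa)$.
2. Compute the ridge estimate $\mu=\kappa X^Tg/p$, where $g=(\kappa XX^T/p+\sigma^2I)^{-1}Y$.
3. Draw a standard Gaussian $X_0\in\mathbb R^{(m-n)\times p}$ and a Haar orthogonal $O\in\mathbb R^{m\times m}$, and set
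$$X'=O\begin{pmatrix}X\\X_0\end{pmatrix},\qquad Y'=O\begin{pmatrix}X\mu+\frac{\hat\tau^2}{\sigma^2}(Y-X\mu)\\X_0\mu\end{pmatrix}.$$
4. Add independent $\mathcal N(0,\tau^2-\hat\tau^2)$ noise to each label.

In words, we inflate the ridge residuals, label fresh features by the ridge fit, and mix all the samples. Since $Y=X\mu+\sigma^2g$, the vector $g'=O\binom g0$ satisfies, after step 3,
$$\mu=\kappa X'^Tg'/p,\qquad g'=(\kappa X'X'^T/p+\hat\tau^2I)^{-1}Y'.\tag{3}$$
So at that point the new data have exactly the same ridge estimate as the old data.

## 6 Main Result

Let $a(u)=\inf\{x\ge0:\nu((x,\infty))\le u\}$ be the decreasing quantile function of $\nu$, and put $q_r(x)=(x+r^{-2})^{-1}$. Define the *error profile*
$$V_r(t)=\frac1t\int_0^tq_r(a(u))\,du\quad(0<t\le1),\qquad V_r(0)=q_r(\Lambda).$$
It is continuous on $[0,1]$.

**Theorem 3.** *Let the source and the target be invariant, and let $r<\infty$.*

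*(a) If $V_r(t)<V'_r(t)$ for all $t\in[0,1]$, then the source simulates the target.*

*(b) If $V_r(t)>V'_r(t)$ for some $t\in[0,1]$, then $\delta_p\to1$.*

**Theorem 4.** *Let the source be $\mathcal G(n,\sigma)$ and the target $\mathcal G(m,\tau)$, with $n/p\to\alpha$ and $m/p\to\alpha'$ for distinct $\alpha,\alpha'\in(0,\infty)$. Let $r\in(0,\infty]$, let $R$ be the ridge risk (1) of the source, and put*
$$\tau_*^2=\begin{cases}\sigma^2\left(\dfrac{1+\sqrt{\alpha'}}{1+\sqrt\alpha}\right)^2,&\alpha'<\alpha,\\[3mm]\dfrac{\alpha'}\alpha\,\sigma^2+\left(\dfrac{\alpha'}\alpha-1\right)R,&\alpha'>\alpha.\end{cases}\tag{4}$$
*If $\tau<\tau_*$, then $\delta_p\to1$. If $\tau>\tau_*$, then the source simulates the target in polynomial time. If $\tau>\tau_*$ and $\alpha'<\alpha$, then moreover $\delta_p\to0$.*

The explicit converter also works at the threshold itself, and when $n\ll p$.

**Theorem 5.** *Let $r<\infty$, $n\to\infty$, $n=O(p)$ and $m/n\to c\in(1,\infty)$. For any sequence $\tau\ge\tau_p(r^2)$, ridge-and-mix simulates $\mathcal G(m,\tau)$ from $\mathcal G(n,\sigma)$.*

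The proofs go as follows. For Theorem 3(a) we round both spectra to $K$ values, mix the resulting blocks by the matrix of Theorem 1, and treat the interference as noise. For Theorem 3(b) we use a Gaussian prior and ask the converted data for an estimate that is more accurate than the source allows. Theorem 4 follows because the distribution functions of two Marchenko–Pastur laws cross at most once. Theorem 5 rests on an explicit likelihood ratio.

### 6.1 The Exchange Rate: Discussion

Both branches of (4) approach the Fisher value $\sigma^2m/n$ when $n,m\gg p$. In the proportional regime both exceed it. Away from ties, Theorem 4 says that one Gaussian dataset simulates another exactly when it has both the larger $\Lambda$ and the smaller $R$. If the two have the same ridge risk in the sense of (2), the smaller, cleaner dataset simulates the larger one by Theorem 5. The reverse deficiency tends to one.

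When $n\ll p$, as in sparse regression, $R_p(r^2)\to r^2$. Write $\xi=r^2/(r^2+\sigma^2)$ for the normalized signal-to-noise ratio of [1], and $\xi'=r^2/(r^2+\tau^2)$. Since $R_p\le r^2$, Theorem 5 applies whenever $m\xi'\le n\xi$. Thus any efficient algorithm that succeeds with $m$ noisy samples yields one that succeeds with $m\xi'/\xi$ cleaner samples.

In the other direction the gain is limited. If $n\le p$, no processing reduces the noise standard deviation by a factor of two, however small $\alpha'$ is. The gain that remains comes from the excess of $\|X\|_{\rm op}^2$ over $p$, that is, from overlap between feature vectors. It disappears when small batches are summarized separately.

**Proposition 1.** *Let $n/p\to\alpha\in(0,\infty)$ and $\tau<\sigma$. Split $\mathcal G(n,\sigma)$ into batches of size $b=o(p)$, and map each batch to one sample by any rule, with independent randomization. Then the total variation distance between the output and $\mathcal G(n/b,\tau)$, maximized over $\|\beta\|\le r$, tends to one.*

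*Proof.* See Appendix A.3. ∎

So no choice of per-batch coefficients in [1] makes the representatives follow a linear model with less noise.

## 7 Proof of Main Result

### 7.1 Achievability

Assume $\Lambda>\Lambda'$. Set $a'(u)=\Lambda'$ for $u<0$, and $a(u)=0$ for $u\ge1$. (In Section 8, where the source is Gaussian with $\alpha>1$, we instead set $a(u)=\Lambda_-$ for $u\ge1$.) For $1\le j\le K$ define
$$a_j=\Big(a\big(\tfrac{j+1}K\big)-\tfrac1K\Big)_+,\qquad a'_j=a'\big(\tfrac{j-2}K\big)+\tfrac1K.$$

**Lemma 2.** *(a) Fix $K$. With probability tending to one, for all $j$, we have $\lambda_i(A)\ge a_j$ when $i\le jp/K+2K$, and $\lambda_i(A')\le a'_j$ when $i>(j-1)p/K$.*

*(b) Let $I$ be a compact interval containing all $a_j,a_j'$ for large $K$. Let $\psi_K$ be strictly decreasing on $I\cap[0,a_1]$ and converge uniformly on $I$ to a continuous $\psi$. Suppose that*
$$\int_0^t\psi(a(u))\,du<\int_0^t\psi(a'(u))\,du\quad\text{for all }t\in(0,1].\tag{5}$$
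*Then for all large $K$ we have $a_1>a_1'$, and there is an orthogonal $O$ with $\sum_kO_{jk}^2\psi_K(a_k)<\psi_K(a'_j)$ for all $j$.*

*Proof.* See Appendix A.1. ∎

Write $p=\ell+Kd$ with $0\le\ell<K$. Let $\mathcal B$ be the diagonal experiment with $\ell$ leading coordinates of precision $a_1$, followed by $K$ blocks of size $d$ with precisions $a_1,\dots,a_K$. Define $\mathcal B'$ in the same way from the $a'_j$. The following lemma is the key step.

**Lemma 3.** *Let $r<\infty$ and $a_1>a_1'$. If an orthogonal $O$ satisfies $\sum_kO_{jk}^2q_r(a_k)<q_r(a_j')$ for all $j$, then $\mathcal B$ simulates $\mathcal B'$.*

*Proof of Theorem 3(a).* The hypothesis at $t=0$ gives $\Lambda>\Lambda'$. For $t>0$ it gives (5) with $\psi_K=\psi=q_r$. Fix a large $K$. By Lemmas 1 and 2(a), the source converts into $\mathcal B$, and $\mathcal B'$ converts into the target, both with vanishing error. By Lemmas 2(b) and 3, $\mathcal B$ simulates $\mathcal B'$. ∎

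*Proof of Lemma 3.* The $\ell$ leading coordinates are handled exactly by Lemma 1(b). Their noise is independent of everything else, so we omit them.

*The converter.* Arrange the other coordinates of $U^T\beta$ in a $K\times d$ matrix $\theta$ whose rows are the blocks. We observe $Z=D\theta+G/\sqrt p$, where $D=\operatorname{diag}(\sqrt{a_j})$. Define a new basis $U'$ by $u'_{j,i}=\sum_kO_{jk}u_{k,i}$. It is Haar distributed, and the coordinates of $\beta$ in it are $\theta'=O\theta$. Put
$$Q=(D^2+r^{-2}I)^{-1},\qquad H=I-OQO^T/r^2,\qquad\hat\theta=OQDZ.$$
Since $QD^2=I-Q/r^2$, we have $\hat\theta=H\theta'+F/\sqrt p$, where $F=OQDG$ has i.i.d. columns with law $\mathcal N(0,r^2(H-H^2))$. The hypothesis on $O$ reads
$$H_{jj}>\frac{r^2a_j'}{1+r^2a_j'}.\tag{6}$$
Row $j$ of $\hat\theta$ contains the signal $H_{jj}\theta'_j$, interference from the other rows, and noise. When $\|\beta\|^2=\kappa$, the normalized power of the last two is
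$$v_j(\kappa)=\frac{a_j'}{H_{jj}^2}\Big[\kappa\big((H^2)_{jj}-H_{jj}^2\big)+r^2\big(H_{jj}-(H^2)_{jj}\big)\Big].$$
By (6), $0\le v_j(\kappa)\le v_j(r^2)=r^2a_j'(1-H_{jj})/H_{jj}<1$ for $\kappa\in[0,r^2]$.

Let $\hat\kappa$ be $(K\|Z_1\|^2-1)/a_1$ clipped to $[0,r^2]$, where $Z_1$ is the first row of $Z$. Put $\eta_j=1-v_j(\hat\kappa)$, which is bounded away from zero. With fresh $G_j'\sim\mathcal N(0,I_d)$, set
$$Z_j'=\frac{\sqrt{a_j'}}{H_{jj}}\,\hat\theta_j+\sqrt{\eta_j/p}\;G_j'.$$
Finally, for each $j$, rotate $Z_j'$ and the $j$-th block of basis vectors by the same Haar orthogonal $d\times d$ matrix, independently across blocks.

*Reduction to $2K$ statistics.* Write $\beta=\rho e$ with $\|e\|=1$ and $\rho\le r$. Let $\omega=U'^Te$, with blocks $\omega_j$, and define
$$N_j=\sqrt p\,\big(Z_j'-\sqrt{a_j'}\,\theta_j'\big),\qquad s_j=\frac{\langle N_j,\omega_j\rangle}{\|\omega_j\|},\qquad t_j=\frac{\|N_j\|^2-s_j^2-d}{\sqrt d}.$$
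The final rotations do not change the law of $\mathcal B'$, so we may apply them to the target too.

In both models, $N$ depends on the basis only through $\omega$. This remains true after the rotations, because the rotated basis is Haar and independent of them. The rotations make the pairs $(\omega_j,N_j)$ independent and uniform on their orbits, and the orbits are labelled by $(\|\omega_j\|,s_j,t_j)$. Therefore both data laws are obtained from the law of $(\omega,s,t)$ by the same kernel. It suffices to prove contiguity for $(\omega,s,t)$, where $\omega$ is uniform on the sphere in both models.

*Contiguity.* In the target, $(s,t)$ is independent of $\omega$ and has independent entries, with $s_j\sim\mathcal N(0,1)$ and $t_j\sim(\chi^2_{d-1}-d)/\sqrt d$. For large $d$, its density is bounded below on any fixed compact set.

For the output, condition on $(\omega,G)$, which fixes $\eta$. Then the entries of $(s,t)$ are independent. Each $s_j$ is Gaussian with variance $\eta_j$, and each $t_j$ is the sum of $\eta_j\chi^2_{d-2}/\sqrt d$ and an independent variable. So the density of $(s,t)$ given $\omega$ is bounded above by a constant. It follows that, for every $M$, all large $p$ and every event $E$,
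$$\Pr_{\rm out}(E)\le\Pr_{\rm out}(\|(s,t)\|>M)+C_M\Pr_{\rm target}(E).$$

It remains to show that $(s,t)$ is tight under the output law. Write $\omega=h/\|h\|$ with $h\sim\mathcal N(0,I_p)$. Then
$$N_j=\frac{\sqrt{a_j'}}{H_{jj}}\Big(\frac{\rho\sqrt p}{\|h\|}\sum_{k\ne j}H_{jk}h_k+F_j\Big)+\sqrt{\eta_j}\,G_j'.$$
The Gaussian vectors on the right are independent of $h_j$, so $s_j=O_P(1)$. Also $\sqrt p/\|h\|=1+O_P(p^{-1/2})$, which gives $\|N_j\|^2=d\,(v_j(\rho^2)+\eta_j)+O_P(\sqrt d)$. Similarly $\|Z_1\|^2=(a_1\rho^2+1)/K+O_P(p^{-1/2})$, so $\hat\kappa=\rho^2+O_P(p^{-1/2})$. As $v_j$ is affine, $\|N_j\|^2=d+O_P(\sqrt d)$, and hence $t_j=O_P(1)$. ∎

### 7.2 Converse

Fix a finite $\rho<r$ and draw $\beta\sim\mathcal N(0,\rho^2I/p)$, so that $\|\beta\|\le r$ with probability tending to one. Given the source data,
$$\beta\sim\mathcal N(\mu,Q/p),\qquad Q=q_\rho(A),\tag{7}$$
where $\mu$ is the posterior mean. Conditioning also on the output of a converter leaves (7) unchanged. Let $\mu',Q'$ be computed by the target's posterior formulas from the target data, whether genuine or converted. For any event involving $\beta$ and the target data, the difference between its genuine and converted probabilities is, up to $o(1)$, a lower bound on the converter's worst-case total variation error.

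*Proof of Theorem 3(b).* By continuity, $V_\rho(t)>V_\rho'(t)$ for some $t\in(0,1)$ and $\rho<r$. Let $\Pi$ project onto the top $\lfloor tp\rfloor$ eigenvectors of $A'$, and let $\Delta=\|\Pi(\beta-\mu')\|^2$.

For genuine data, $\Delta$ has conditional mean $\operatorname{tr}(\Pi Q')/p\to tV'_\rho(t)$ and conditional variance at most $2\rho^4/p$. So $\Delta\to tV_\rho'(t)$ in probability.

For converted data, condition on both datasets. By (7), $\Delta=\|v+\Pi Q^{1/2}G/\sqrt p\|^2$, with $v$ fixed and $G$ standard Gaussian. By Anderson's inequality, this is stochastically at least as large as its value at $v=0$. That value has variance at most $2\rho^4/p$ and mean $\operatorname{tr}(\Pi Q)/p$. By Ky Fan's principle, $\operatorname{tr}(\Pi Q)$ is at least the sum of the $\lfloor tp\rfloor$ smallest eigenvalues of $Q$. Hence $\Delta\ge tV_\rho(t)-o_P(1)$, uniformly over converters.

The event $\{\Delta\le t(V_\rho(t)+V'_\rho(t))/2\}$ therefore has probability tending to one for genuine data and to zero for converted data. ∎

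### 7.3 Gaussian Designs

**Lemma 4.** *Let $\nu,\nu'$ be the laws of Theorem 2 with parameters $(\alpha,\sigma)$ and $(\alpha',\tau)$.*

*(a) If $\alpha'<\alpha$ and $\Lambda'=\Lambda$, then $a'\le a$ on $[0,1)$.*

*(b) Let $\alpha'>\alpha$ and $\Lambda'<\Lambda$. Let $\psi$ be continuous and strictly decreasing on an interval containing both supports. If $\int\psi\,d\nu<\int\psi\,d\nu'$, then (5) holds.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 4.* Suppose first that $\alpha'<\alpha$, so that $\Lambda'=\Lambda$ exactly at $\tau=\tau_*$. If $\tau<\tau_*$, Theorem 3(b) applies at $t=0$, for any finite radius.

If $\tau>\tau_*$, Lemma 4(a) and scaling give $a'\le(\tau_*/\tau)^2a$. On $[0,\min(1,\alpha'))$ both functions are continuous, and $a$ is bounded away from zero. So $a-a'$ is bounded away from zero there. By Theorem 2 and monotonicity, the first $\min(m,p)$ eigenvalues of $A$ and $A'$ converge uniformly to these functions, extended continuously to the endpoint. The remaining eigenvalues of $A'$ vanish. Thus $\lambda_i(A')\le\lambda_i(A)$ for all $i$ with probability tending to one, and Lemma 1 gives $\delta_p\to0$.

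Now let $\alpha'>\alpha$ and $r<\infty$. The left side of (1) increases with $R$, so
$$R<R'\iff\frac{\alpha'}{\tau^2+R}<\frac\alpha{\sigma^2+R}\iff\tau>\tau_*,$$
and likewise with the inequalities reversed. If $\tau<\tau_*$, Theorem 3(b) applies at $t=1$. This also covers $r=\infty$, by restricting to a large finite radius.

If $\tau>\tau_*$, then $\tau^2>\sigma^2\alpha'/\alpha$, which implies $\Lambda'<\Lambda$. Lemma 4(b) with $\psi=q_r$ and Theorem 3(a) give simulation. The case $r=\infty$, $\tau>\tau_*$ arises only when $\alpha>1$, and is proved in Section 8. All the converters use only singular value decompositions, matrix products and Gaussian sampling, so they run in polynomial time. ∎

### 7.4 Analysis of Ridge-and-Mix

**Lemma 5.** *Let $n\to\infty$ and $n=O(p)$, and let $\sigma$ stay in a compact subset of $(0,\infty)$. Let $\kappa\in[0,r^2]$ be deterministic with $\kappa=\|\beta\|^2+O(n^{-1/2})$. Put $R=R_p(\kappa)$, $L=n/(\sigma^2+R)$ and $z=\beta-\mu$. Then*
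$$\|g\|^2=L+O_P(\sqrt n),\qquad g^TXz=O_P(\sqrt n),$$
$$\|Xz\|^2=\sigma^2RL+O_P(\sqrt n),\qquad\|z\|^2=R+O_P(n^{-1/2}).$$

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 5.* We begin with Le Cam's discretization argument [3]. The estimate in step 1 is $\|\beta\|^2+O_P(n^{-1/2})$. So with probability arbitrarily close to one it lies among a bounded number of grid points. By a union bound, it suffices to prove contiguity for each deterministic sequence $\kappa=\|\beta\|^2+O(n^{-1/2})$. Step 4 preserves contiguity, so we may take $\tau=\hat\tau$. By (2),
$$L=\frac n{\sigma^2+R}=\frac m{\tau^2+R}=\frac{m-n}{\tau^2-\sigma^2}.\tag{8}$$
In particular, the source and the target have the same $R$ and $L$.

Let $P$ be the law of $(X,g)$, and let $P'$ be the corresponding law for genuine target data. By (3), in these coordinates the converter $\mathsf T$ appends $X_0$ to $X$, appends zeros to $g$, and rotates both.

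*Removing the Jacobian.* Since $Y-X\beta=\sigma^2g-Xz$, the density of $P$ is proportional to
$$e^{J(X)}\exp\Big(-\frac{\|X\|_F^2}2-\frac{\|\sigma^2g-Xz\|^2}{2\sigma^2}\Big),\qquad J(X)=\log\det(\kappa XX^T/p+\sigma^2I).$$
Let $\bar P$ be the probability law obtained by deleting the factor $e^J$. The gradient of $J$ has at most $p$ nonzero singular values. Each has the form $2(\kappa/p)x/(\kappa x^2/p+\sigma^2)$, which is at most $\sqrt{\kappa/p}/\sigma$. So $J$ is $(r/\sigma)$-Lipschitz, and Gaussian concentration gives $\mathbb Ee^{k(J-\mathbb EJ)}\le e^{k^2r^2/(2\sigma^2)}$ for all real $k$. Both $\chi^2$-divergences between $P$ and $\bar P$ are therefore bounded, and the two laws are mutually contiguous. The same holds for $P'$ and its analogue $\bar P'$. It suffices to show that $\mathsf T\bar P\triangleleft\bar P'$.

*The likelihood ratio.* By (3), $z$ is a function of $(X',g')$. Put
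$$\varrho=\|g'\|,\qquad s=g'^TX'z/\varrho,\qquad t=\|X'z\|^2-s^2.$$
Let $\Pi$ project onto the first $n$ columns of $O$. Then $\|\sigma^2g-Xz\|=\|\sigma^2g'-\Pi X'z\|$.

Write Lebesgue measure on $g$ in polar coordinates, with radial part $\varrho^{n-1}d\varrho$, and average over $O$. Under this reference measure $g'/\varrho$ is uniform on the sphere of $\mathbb R^m$. Given $g'$, the range of $\Pi$ is uniform among the $n$-dimensional subspaces containing $g'$. Hence the density of $\mathsf T\bar P$ is proportional to
$$\varrho^{\,n-m}\exp\Big(-\frac{\|X'\|_F^2}2-\frac{(\sigma^2\varrho-s)^2}{2\sigma^2}\Big)\,\mathbb Ee^{-Bt/(2\sigma^2)},\qquad B\sim\mathrm{Beta}\Big(\frac{n-1}2,\frac{m-n}2\Big).$$
The density of $\bar P'$ is proportional to $\exp\big(-\|X'\|_F^2/2-((\tau^2\varrho-s)^2+t)/(2\tau^2)\big)$. So, for a constant $c_p$,
$$\log\frac{d\mathsf T\bar P}{d\bar P'}=c_p+h_1(\varrho^2)+h_2(t)-\frac{s^2}2\Big(\frac1{\sigma^2}-\frac1{\tau^2}\Big),\tag{9}$$
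where
$$h_1(x)=\frac{\tau^2-\sigma^2}2\,x-\frac{m-n}2\log x,\qquad h_2(t)=\frac t{2\tau^2}+\log\mathbb Ee^{-Bt/(2\sigma^2)}.$$

*Tightness.* Put $t_0=\tau^2RL$. Under $P'$, Lemma 5 gives
$$\varrho^2=L+O_P(\sqrt n),\qquad s=O_P(1),\qquad t=t_0+O_P(\sqrt n).\tag{10}$$
The same holds under $\mathsf TP$. Indeed, there $\varrho=\|g\|$ and $g'^TX'z=g^TXz$, while by Lemma 5 and (8),
$$\|X'z\|^2=\|Xz\|^2+\|X_0z\|^2=\sigma^2RL+(m-n)R+O_P(\sqrt n)=t_0+O_P(\sqrt n).$$
By contiguity, (10) also holds under $\bar P'$ and $\mathsf T\bar P$.

By (8), $\dot h_1(L)=0$, and $\ddot h_1=O(1/n)$ near $L$. So $h_1(\varrho^2)-h_1(L)=O_P(1)$.

Next, $\dot h_2(t)=(b_0-\mathbb E_tB)/(2\sigma^2)$, where $b_0=\sigma^2/\tau^2$ and $\mathbb E_t$ refers to the density proportional to $e^{-\Phi}$ on $(0,1)$, with
$$\Phi(b)=-\frac{n-3}2\log b-\frac{m-n-2}2\log(1-b)+\frac{tb}{2\sigma^2}.$$
We have $\ddot\Phi\ge(n-3)/2$. Since $b_0$ stays away from $0$ and $1$, (8) gives $\dot\Phi(b_0)=(t-t_0)/(2\sigma^2)+O(1)$. Integration by parts gives $\mathbb E_t[(B-b_0)\dot\Phi(B)]=1$, and so
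$$\frac{n-3}2\,\mathbb E_t(B-b_0)^2\le1+|\dot\Phi(b_0)|\,\mathbb E_t|B-b_0|.$$
Thus $\dot h_2=O(n^{-1/2})$ when $|t-t_0|=O(\sqrt n)$, and $h_2(t)-h_2(t_0)=O_P(1)$.

We have shown that (9) equals $\tilde c_p+O_P(1)$ under both laws, with the same constant $\tilde c_p$. The likelihood ratio has mean one under $\bar P'$, so $\tilde c_p$ is bounded above by Markov's inequality. The ratio is therefore $O_P(1)$ under $\mathsf T\bar P$, which gives $\mathsf T\bar P\triangleleft\bar P'$. ∎

## 8 Vanishing Total Variation via Spare Coordinates

Theorem 4 gives $\delta_p\to0$ when the sample size decreases. When it increases, this stronger conclusion requires more noise. We determine how much for unrestricted $\beta$.

**Theorem 6.** *In Theorem 4, let $r=\infty$ and $1<\alpha<\alpha'$, so that $\tau_*^2=\sigma^2(\alpha'-1)/(\alpha-1)$. Put $\lambda=\sigma^2/(1+\sqrt\alpha)^2$, and let $\tau_0$ be the unique solution $\tau>\tau_*$ of*
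$$\frac{\alpha'\tau^4}{(\alpha'-1)^3}-\frac{2\lambda\tau^2}{\alpha'-1}=\frac{\alpha\sigma^4}{(\alpha-1)^3}-\frac{2\lambda\sigma^2}{\alpha-1}.\tag{11}$$
*If $\tau>\tau_0$, then $\delta_p\to0$. If $\tau_*<\tau<\tau_0$, then the source simulates the target, and $0<\liminf\delta_p\le\limsup\delta_p<1$.*

Let $M_k=\int q_\rho^k\,d\nu$. Differentiating (1), at radius $\rho$, with respect to $\rho^{-2}$ gives
$$\frac1{M_2}=\frac1{M_1^2}-\frac\alpha{(\sigma^2+M_1)^2}.\tag{12}$$
At $\rho=\infty$ we get $M_1=\sigma^2/(\alpha-1)$ and $M_2=\alpha\sigma^4/(\alpha-1)^3$. So (11) says that $(1/x-\lambda)^2$ has the same mean under $\nu$ and $\nu'$. At $\tau=\tau_*$ we have $M_1'=M_1$ and $M_2'<M_2$, so the left side of (11) is the smaller one. It is a convex quadratic in $\tau^2$, and hence $\tau_0$ is well defined.

**Lemma 6.** *Consider invariant experiments with any $r\in(0,\infty]$. If, for some finite $\rho<r$,*
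$$M_2'<M_2+2q_\rho(\Lambda)(M_1'-M_1),\tag{13}$$
*then $\liminf\delta_p>0$.*

*Proof.* Use the prior and notation of Section 7.2. Choose $\epsilon>0$ with
$$\varsigma^2\triangleq2M_2+4q_\rho(\Lambda)(M_1'-M_1-2\epsilon)>2M_2'.$$
Let $\Delta=\sqrt p\,(\|\beta-\mu'\|^2-\operatorname{tr}Q'/p)$ and $E=\{|\Delta|\le1,\ |\operatorname{tr}Q'/p-M_1'|\le\epsilon\}$. For genuine data, the central limit theorem gives $\Pr(E)\to\Pr(|\mathcal N(0,2M_2')|\le1)$.

For converted data, condition on both datasets, so that $\beta-\mu'=v+Q^{1/2}G/\sqrt p$. If $\|v\|^2<M_1'-M_1-2\epsilon$, then $\|\beta-\mu'\|^2<M_1'-2\epsilon+o_P(1)$, and $E$ has vanishing conditional probability. Otherwise the conditional variance of $\Delta$ is
$$4v^TQv+2\operatorname{tr}Q^2/p\ge\varsigma^2-o_P(1).$$
After centering and normalizing, $\Delta$ has the form $\sum_i(b_iG_i+c_i(G_i^2-1))$ with $\max_i|c_i|=O(p^{-1/2})$. Its log-characteristic function at $x$ is $-\frac{x^2}2(1+O(|x|\max_i|c_i|))$, so it is asymptotically normal, uniformly in $v$. Hence $\Pr(E)\le\Pr(|\mathcal N(0,\varsigma^2)|\le1)+o(1)$ for every converter, which is smaller than the genuine limit. ∎

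*Proof of Theorem 6.* For $\tau_*<\tau<\tau_0$, inequality (13) holds at $\rho=\infty$, and therefore for large finite $\rho$. This gives the lower bound.

*Choice of blocks.* Let $\tau>\tau_*$, so that $\Lambda'<\Lambda$. For large $K$ the levels $a_j,a_j'$ are bounded away from zero. Put $x_j=1/a_j$ and $y_j=1/a_j'$. Lemmas 4(b) and 2(b), with $\psi_K(x)=\psi(x)=1/x$, give $K$ and $O$ such that $S=O\operatorname{diag}(x)O^T$ satisfies
$$w_j\triangleq y_j-S_{jj}>0\quad\text{for all }j.\tag{14}$$
If $\tau>\tau_0$, use instead $\psi(x)=(1/x-\lambda)^2$ and $\psi_K(x)=(1/x-x_1)^2$. Then $H=S-x_1I$ satisfies
$$(H^2)_{jj}<(y_j-x_1)^2\quad\text{for all }j.\tag{15}$$
This implies (14), since $y_j>x_1$ and $H_{jj}^2\le(H^2)_{jj}$.

Write $p=\ell+K(d+1)$ with $0\le\ell<K$. By Lemmas 1 and 2(a), we may take the source to have $\ell+K$ leading coordinates of precision $a_1$, followed by $K$ blocks of size $d$. We may take the target to have $\ell$ leading coordinates of precision $a_1'$, followed by $K$ blocks of size $d+1$. The first $\ell$ coordinates are handled by Lemma 1(b). This leaves $K$ *spare* source coordinates.

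*The converter.* Rescale every observation to the form $\langle u,\beta\rangle+N/\sqrt p$. Then $N$ has variance $x_j$ in source block $j$, and should have variance $y_j$ in target block $j$.

Mix the source blocks and their basis vectors by $O$. The noise now has i.i.d. columns $\varepsilon_i\sim\mathcal N(0,S)$. Attach the $j$-th spare coordinate to block $j$, and add $(\sqrt{dw_j}+\zeta_j)/\sqrt p$ to it, where $\zeta\sim\mathcal N(0,C)$ and $C\succeq0$ is chosen below. Finally, apply an independent Haar rotation to each enlarged block and its basis vectors.

The output basis is Haar and independent of the noise. Given their norms, the block noises $N_j\in\mathbb R^{d+1}$ have independent uniform directions. Both facts also hold in the target. So it suffices to compare the laws of $t_j=(\|N_j\|^2-(d+1)y_j)/\sqrt d$, which do not depend on $\beta$.

*Matching the fluctuations.* In the target, $t$ converges in total variation to $\mathcal N(0,2\operatorname{diag}(y_j^2))$. In the output,
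$$t_j=\frac{\sum_{i\le d}\varepsilon_{ij}^2-dS_{jj}}{\sqrt d}+\Big(2\sqrt{w_j}\,\gamma_j+\frac{\gamma_j^2-y_j}{\sqrt d}\Big),\qquad\gamma\sim\mathcal N(0,C+x_1I).$$
The first term converges in law to $\mathcal N(0,2S\circ S)$. The second is independent of it, and converges in total variation to a nondegenerate Gaussian by a change of variables. Convolution with a fixed density turns weak convergence into convergence in total variation. So, with $\Omega=\operatorname{diag}(w)$, the vector $t$ converges in total variation to $\mathcal N(0,\Gamma)$, where
$$\Gamma=2S\circ S+4x_1\Omega+4\Omega^{1/2}C\Omega^{1/2}.$$

With $C=0$, both limits are nondegenerate Gaussians. This gives simulation for every $\tau>\tau_*$, and completes the proof of Theorem 4.

If $\tau>\tau_0$, consider
$$\operatorname{diag}(y_j^2)-S\circ S-2x_1\Omega=\operatorname{diag}\big((y_j-x_1)^2\big)-H\circ H.$$
Row $j$ of $H\circ H$ sums to $(H^2)_{jj}$. By (15), this matrix is diagonally dominant with positive diagonal, and hence positive definite. Choose $C$ so that $2\Omega^{1/2}C\Omega^{1/2}$ equals it. Then $\Gamma=2\operatorname{diag}(y_j^2)$, and $\delta_p\to0$. ∎

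**Remark.** The intermediate phase also exists for every finite $r$ and every $\alpha'>\alpha$. At $\tau=\tau_*$ and $\rho=r$ we have $M_1'=M_1$, and (12) gives $M_2'<M_2$. By continuity, (13) holds for some $\rho<r$ when $\tau$ is slightly above $\tau_*$. So contiguity in Theorem 3(a) cannot be replaced by vanishing total variation.

## 9 Numerical Results

The table evaluates the formulas above; it involves no simulation. Entries are values of $\tau^2$. The last column is the smallest value that the extreme eigenvalues allow for conversion by adding noise alone (Lemma 1).

| $\alpha$ | $\sigma^2$ | $r$ | $\alpha'$ | Fisher value | Simulation | $\delta_p\to0$ | Adding noise |
|---|---|---|---|---|---|---|---|
| $1/2$ | $1/4$ | $1$ | $1/8$ | $0.0625$ | $0.157$ | $0.157$ | $0.157$ |
| $1/2$ | $1/4$ | $1$ | $2$ | $1$ | $2.92$ | not determined | impossible |
| $2$ | $1$ | $\infty$ | $4$ | $2$ | $3$ | $3.75$ | $5.83$ |

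The first row is a fourfold compression, as with batch size $b=4$ in [1]. The best possible processing lowers the noise variance by a factor of about $1.6$, rather than $4$. The second row takes the same overparametrized source across the interpolation point. The third shows that all four thresholds can differ.

## 10 Discussion

We determined when one high-dimensional regression dataset can stand in for another. For invariant designs the answer is a majorization order. For Gaussian designs it reduces to two numbers, the top eigenvalue and the ridge risk.

Several cases remain open. Theorem 3 does not cover profiles that touch without crossing, although Theorem 5 settles an important instance. For $m>n$ and finite $r$, we showed that vanishing deficiency requires strictly more noise than simulation, but we did not find that threshold. We also did not compute the limit of $\delta_p$ in the intermediate phase.

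Our converters use Gaussian noise of known variance and a rotationally invariant design. The converse arguments do not use invariance, so they hold for any designs whose spectra converge as in Section 4. We do not know whether they are tight for non-Gaussian independent features, or what the exchange rate is when the feature covariance is unknown. The same question for generalized linear models would also require new ideas, because the posterior is then no longer Gaussian.

## Appendix A: Additional Proofs and Results

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Draw a Haar matrix $O$. By invariance, $XO$ is independent of $O$. Take a singular value decomposition $XO=VS\tilde U^T$ and put $U=O\tilde U$. Then $X=VSU^T$, and $U$ is Haar and independent of $(V,S)$. Let $Z_i=v_i^TY/(\sigma\sqrt p)$ for $i\le\min(n,p)$, and let the other $Z_i$ be fresh noise. This is the diagonal experiment.

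Conversely, draw $V$ from its conditional law given $S$ and put $X=VSU^T$. Let $Y$ be $\sigma\sqrt p\sum_{i\le\min(n,p)}v_iZ_i$ plus fresh Gaussian noise of variance $\sigma^2$ on the orthogonal complement of these $v_i$.

(b) Draw $\mathbf a'$. When $\mathbf a'\le\mathbf a$, output $Z_i'=\sqrt{\mathbf a_i'/\mathbf a_i}\,Z_i+\sqrt{(1-\mathbf a_i'/\mathbf a_i)/p}\;G_i'$, with $0/0=0$. This has the required conditional law. ∎

*Proof of Lemma 2.* (a) If $a_j>0$ and $j+1<K$, then $\nu((a_j,\infty))>(j+1)/K$. So with probability tending to one, more than $jp/K+2K$ eigenvalues of $A$ exceed $a_j$. In the remaining cases either $a_j=0$, or we are in the setting of Section 8 with $a_j<\Lambda_-$, where Theorem 2 applies.

For $j\ge3$ we have $\nu'([a_j',\infty))\le(j-2)/K$. So with probability tending to one, fewer than $(j-1)p/K$ eigenvalues of $A'$ reach $a_j'$. For $j\le2$, use $\lambda_1(A')\to\Lambda'<a_j'$.

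(b) Choose $t_0>0$ with $a(2t_0)>\Lambda'$. For large $K$ and $j\le t_0K$ we have $a_j>a_1'\ge a_j'$. Hence
$$\sum_{j\le k}\psi_K(a_j)<\sum_{j\le k}\psi_K(a_j')\tag{16}$$
for $k\le t_0K$. The step functions with values $a_j$ and $a_j'$ converge almost everywhere to $a$ and $a'$. By bounded convergence, the two sides of (16), divided by $K$, approach the two sides of (5) at $t=k/K$, uniformly in $k$. The gap in (5) is bounded below on $[t_0,1]$. So (16) holds for all $k$ when $K$ is large, and Theorem 1 applies. ∎

### A.2 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Put $\Psi(x)=\sigma^4(\Lambda-x)(x-\Lambda_-)$, so that $\nu$ has density $\sqrt{\Psi_+}/(2\pi x)$ on $(0,\infty)$. The function $T(x)=\nu((x,\infty))-\nu'((x,\infty))$ is continuous on $[0,\infty)$. It is nonincreasing where $\Psi\ge\Psi'$ and nondecreasing where $\Psi\le\Psi'$. Also $T(0)=\min(1,\alpha)-\min(1,\alpha')$.

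(a) Here $\tau<\sigma$, and $\Psi-\Psi'$ is $(\Lambda-x)$ times an increasing affine function. So on $[0,\Lambda]$, $T$ is first nondecreasing and then nonincreasing. Since $T(0)\ge0$ and $T(\Lambda)=0$, we get $T\ge0$, which gives $a'\le a$.

(b) Here $\tau>\sigma$, so $\Psi-\Psi'$ is a convex quadratic. Thus $T$ is nonincreasing, nondecreasing and nonincreasing on three consecutive, possibly empty, intervals. Since $T(0)\le0$ and $T(\infty)=0$, there is $x_0$ with $T\le0$ below $x_0$ and $T\ge0$ above it. With $u_0=\nu((x_0,\infty))$, it follows that $a\ge a'$ on $[0,u_0)$ and $a\le a'$ on $[u_0,1)$.

The function $t\mapsto\int_0^t(\psi(a')-\psi(a))\,du$ is therefore first nondecreasing and then nonincreasing. It is positive for small $t>0$ because $\Lambda'<\Lambda$, and positive at $t=1$ by assumption. So it is positive on $(0,1]$. ∎

*Proof of Lemma 5.* Put $\Sigma=\kappa XX^T/p+\sigma^2I$, $Q=\kappa(I+\kappa A)^{-1}$ and $\hat R=\operatorname{tr}Q/p$. Let $Q_{(i)}$ be $Q$ computed without the row $x_i$. The Schur complement formula gives $(\Sigma^{-1})_{ii}=(\sigma^2+x_i^TQ_{(i)}x_i/p)^{-1}$. We have $\|Q_{(i)}\|_{\rm op}\le\kappa$, and $|\operatorname{tr}Q_{(i)}-\operatorname{tr}Q|\le\kappa$ by interlacing. Hence $\mathbb E|x_i^TQ_{(i)}x_i/p-\hat R|=O(p^{-1/2})$, and
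$$\operatorname{tr}\Sigma^{-1}=\frac n{\sigma^2+\hat R}+O_P(n/\sqrt p).$$
Substituting in the identity $\operatorname{tr}Q=\kappa(p-n+\sigma^2\operatorname{tr}\Sigma^{-1})$ shows that $\hat R$ solves the first equation in (2) up to $O_P(p^{-1/2})$. The left side of that equation has slope at least one. So $\hat R=R+O_P(p^{-1/2})$ and $\operatorname{tr}\Sigma^{-1}=L+O_P(\sqrt n)$.

By invariance we may give $\beta$ a uniformly random direction. Condition on $X$, with $\|X\|_{\rm op}=O(\sqrt p)$. Then $\|g\|^2$, $g^TW$ and $g^TX\beta$ are quadratic forms in $(\sqrt p\,\beta,W)$ whose matrices have bounded norm and rank $O(n)$. By the Poincaré inequality, their variances are $O(n)$. Since $\|\beta\|^2=\kappa+O(n^{-1/2})$, their means are, up to $O(\sqrt n)$,
$$\operatorname{tr}\Sigma^{-1},\qquad\sigma\operatorname{tr}\Sigma^{-1},\qquad n-\sigma^2\operatorname{tr}\Sigma^{-1}.$$
So they equal $L$, $\sigma L$ and $n-\sigma^2L=RL$, up to $O_P(\sqrt n)$.

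The second and third claims now follow from $Xz=\sigma^2g-\sigma W$ and $\|W\|^2=n+O_P(\sqrt n)$. Finally, by (2),
$$\|z\|^2=\|\beta\|^2-\frac\kappa p\big(g^TX\beta+g^TXz\big)=\kappa-\frac{\kappa RL}p+O_P(n^{-1/2})=R+O_P(n^{-1/2}).\qquad∎$$

### A.3 Proof of Proposition 1

Use the prior of Section 7.2. Put $v=(\sigma^{-2}+\rho^{-2})^{-1}$ and $v'=(\tau^{-2}+\rho^{-2})^{-1}$, and choose $\epsilon>0$ with $(1-\epsilon)v>v'$. Call a sample $(x,y)$ *good* if
$$\|x\|^2\ge(1-\epsilon)p\qquad\text{and}\qquad\Big|x^T\beta-\frac{\rho^2}{\rho^2+\tau^2}\,y\Big|\le1.$$
If $\|\beta\|\to\rho$, a genuine target sample is good with probability tending to $\pi'=\Pr(|\mathcal N(0,v')|\le1)$.

Since $b=o(p)$, the top eigenvalue of the matrix $A$ of a single batch tends to $\sigma^{-2}$. Given that batch and its output $(x,y)$, the variable $x^T\beta$ is therefore Gaussian with variance at least $(v-o_P(1))\|x\|^2/p$. Averaged over the prior, each output is good with probability at most $\pi+o(1)$, where $\pi=\Pr(|\mathcal N(0,(1-\epsilon)v)|\le1)<\pi'$.

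Hence there is a $\beta$ with $\|\beta\|=\rho+o(1)$ for which the expected fraction of good outputs is at most $\pi+o(1)$. For this $\beta$ the outputs are independent, and their number $n/b$ tends to infinity. Comparing the fraction of good samples with $(\pi+\pi')/2$ separates the two laws with vanishing error. ∎
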